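# How Much Can Sampling Accelerate AdaBelief and SAdam? Sharp Limits Set by the Probability Floor

Claude

*Autonomous unpublished manuscript*

***Abstract*—AdaBeliefBS and SAdamBS draw their mini-batches from an adaptive distribution whose entries are kept above a floor. Their speedup has so far been assessed by comparing regret upper bounds for one particular sampler. We ask what the best sampler can achieve. For smooth strongly convex finite sums and a floor of order $t^{-\theta}$, the answer is governed by $\theta$. The optimal expected regret of AdaBeliefBS is $\Theta(T^{1/2-\theta})$ for $0\le\theta<1/2$, and it is attained by a sampler that increases the variance. For SAdamBS with learning rate $\alpha$ in dimension $d$, every sampler with $\theta<1/2$ has regret at least $(\alpha d/4-o(1))\log T$ almost surely, however small the gradient noise is. Under a step size condition weaker than the usual one, the gain over uniform sampling is therefore at most a factor of two, and two is sharp. The regret stays logarithmic at $\theta=1/2$. For every $\theta>1/2$, an unbiased sampler that never reads a gradient makes it almost surely bounded.**

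***Index Terms*—Adaptive Gradient Methods, Bandit Sampling, Regret Lower Bounds, Strongly Convex Optimization.**

## I. Introduction

Bandit sampling learns a distribution over the training examples while the optimizer runs, and reweights the sampled gradients so that they remain unbiased. Liu, Wu and Mozafari [1] combined it with Adam. Zhou et al. [2] carried it over to AdaBelief [3] and to the strongly convex method SAdam [4], obtaining AdaBeliefBS and SAdamBS. In these works the sampler tries to minimize the gradient variance. Every probability is kept above a floor $p_{\min}$, which enters the analysis only as a technical constant.

For stochastic gradient descent (SGD), minimizing the variance is a natural goal. In the two algorithms of [2], however, the sampler also influences the step size. AdaBeliefBS divides by a running maximum, so a single large importance weight has a permanent effect. SAdamBS divides by the second moment without a square root, so halving the noise variance doubles the step size. This raises the following question.

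*With the optimizer and its hyperparameters fixed, what is the smallest regret that any sampler respecting a given floor can achieve?*

We allow the sampler to know the objective, its minimizer and the whole past. Table I gives our answer, which holds on each instance satisfying the assumptions of Section III.

**TABLE I. Best regret over samplers with floor $\rho t^{-\theta}$.** The last column assumes the step size condition of Corollary 1.

| Floor | AdaBeliefBS, in expectation | SAdamBS, almost surely |
|---|---|---|
| $0\le\theta<1/2$ | $\Theta(T^{1/2-\theta})$ | asymptotically between $\frac{\alpha d}{4}\log T$ and $\frac{\alpha d}{2}\log T$ |
| $\theta=1/2$ | not determined here | $\Theta(\log T)$ |
| $\theta>1/2$ | not determined here | $O(1)$ |

The paper makes three contributions.

- We find the optimal regret order of AdaBeliefBS for every $\theta<1/2$. Any constant floor gives $\Omega(\sqrt T)$, and so does the exact variance-minimizing distribution. A decaying floor allows a polynomial improvement (Theorems 1 and 2).
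- We prove a lower bound for SAdamBS whose leading constant depends on neither the data nor the batch size. It yields the sharp factor of two (Theorems 3 and 4, Corollary 1).
- We show that $\theta=1/2$ is the exact threshold beyond which sampling removes the logarithm from the regret of SAdamBS (Theorems 3 and 5).

**Notations.** Operations on vectors are element-wise, and positive vectors are identified with diagonal matrices. We write $\|x\|_A^2=x^\top Ax$, and $\Pi_{\mathcal F,A}$ is the projection onto $\mathcal F$ in this norm. The letters $c,C$ denote positive deterministic constants that may depend on the instance, the hyperparameters and the floor. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may also depend on the sample path.

## II. Related Work

### A. Adaptive Gradient Optimization Algorithms

The running maximum originates in AMSGrad [5]. Removing the square root gives $O(d\log T)$ regret on strongly convex losses, as shown for SC-Adagrad and SC-RMSprop [6] and for SAdam [4], [7]. The advantage of SAdamBS stated in [2] is a smaller quantity inside the logarithm of such a bound. These upper bounds do not determine how far the actual regret can be lowered.

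The constant $\alpha d/4$ can be anticipated from diffusion approximations of SGD preconditioned by the inverse noise covariance [8]. When the noise law and the preconditioner converge, limit theorems for stochastic approximation are available [9], [10]. Our lower bound cannot assume such convergence, since the sampler may oscillate, react to the current error, or let the variance grow. We start from the classical expansion of the squared distance to the minimizer and keep it as an equality; see [11] for a recent systematic use of that equality. Our treatment of constant momentum uses the summation by parts of [7].

### B. Sampling Methods

Adaptive importance sampling for SGD is studied in [12] and, as a bandit problem, in [13]–[15]. These works aim to approach the variance-minimizing distribution. Decaying floors already occur there: for SGD with step sizes of order $1/t$, the sampler of [15] has a floor of order $t^{-1/3}$.

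Orders that balance the examples over time are known to beat independent sampling [16], [17], but they give up conditional unbiasedness. Our Algorithm 2 combines this principle with the rule behind the big stick design for clinical trials [18], which randomizes until the imbalance reaches a threshold and then corrects it. Its new feature is that every round stays unbiased, with a floor exponent that matches our lower bound. We are not aware of earlier work determining the best regret over all samplers for either algorithm of [2].

## III. Preliminaries

### A. Objective and Regret

We minimize $f=\frac1N\sum_{j=1}^Nf^j$ over a compact convex set $\mathcal F\subset\mathbb R^d$. Two assumptions are in force throughout.

**Assumption 1:** Each $\nabla f^j$ is $L$-Lipschitz and $f$ is $\lambda$-strongly convex. The minimizer $x^*$ lies in the interior of $\mathcal F$, and $f$ is twice differentiable at $x^*$.

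**Assumption 2:** For every $x\in\mathcal F$ and every coordinate $i$, some example has $\partial_if^j(x)\ne0$.

Assumption 2 rules out interpolation. It holds, for example, in $\ell_2$-regularized logistic regression when each feature multiplied by the label takes both signs in the data. With extrema taken over $x\in\mathcal F$ and all indices, define

$$G=\max|\partial_if^j(x)|,\qquad \mu=\min\frac1N\sum_j|\partial_if^j(x)|>0,\qquad \sigma_0^2=\max\frac1N\sum_j(\partial_if^j(x))^2\le G^2.$$

Let $e_t=x_t-x^*$, and let the regret be $R(T)=\sum_{t\le T}(f(x_t)-f(x^*))$. By Assumption 1, $R(T)$ is within constant factors of $\sum_{t\le T}\|e_t\|^2$. We also have $\langle\nabla f(x_t),e_t\rangle\ge\lambda\|e_t\|^2$ and

$$\langle\nabla f(x),x-x^*\rangle=(2+o(1))\,(f(x)-f(x^*))\qquad(x\to x^*).\tag{1}$$

### B. Mini-batch Sampling

Fix $\rho\in(0,1/N]$ and $\theta\ge0$, and put $\pi_t=\rho t^{-\theta}$. A *$\theta$-sampler* is any possibly randomized rule that chooses, from the instance and the past, a distribution $p_t$ with $p_t^j\ge\pi_t$ for all $j$. The bandit sampler of [1], [2] is a $0$-sampler. Indices $I_1,\dots,I_K$ are drawn independently from $p_t$, and the optimizer receives

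$$g_t=\frac1K\sum_{k=1}^K\frac{\nabla f^{I_k}(x_t)}{Np_t^{I_k}}.$$

Let $\mathbb E_{t-1}$ denote expectation given everything determined before these draws. We call such quantities *predictable*. Then

$$\mathbb E_{t-1}g_t=\nabla f(x_t),\qquad |g_{t,i}|\le b_t:=\frac{G}{N\rho}t^\theta,\qquad \frac{\mu}{2K}\le\mathbb E_{t-1}|g_{t,i}|\le G.\tag{2}$$

To check the last claim, note that coordinate $i$ of each of the $K$ summands has absolute mean in $[\mu,G]$. Jensen's inequality, conditional on the first summand, gives

$$K\,\mathbb E_{t-1}|g_{t,i}|\ge\mu-(K-1)|\partial_if(x_t)|\ge\mu-(K-1)\mathbb E_{t-1}|g_{t,i}|.$$

Our lower bounds use the sampler only through (2). They therefore also cover the variance-minimizing choice $p_t^j\propto\|\nabla f^j(x_t)\|$, which satisfies (2) with the constant bound $b_t=\sqrt d\,G$.

## IV. Optimal Sampling for AdaBeliefBS

In this section $\mathcal F$ is a box, so the projection clips each coordinate. We analyze Algorithm 1 of [2] with step sizes $\alpha/\sqrt t$ and constant $\beta_1,\beta_2\in(0,1)$. Constant momentum is what their pseudocode and experiments use, although their regret bound lets $\beta_1$ decay. With $m_0=s_0=0$ and $\epsilon>0$, the update is

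$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad s_t=\max\{s_{t-1},\ \beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2\},$$

$$A_t=\frac{\sqrt t}{\alpha}\left(\sqrt{\frac{s_t}{1-\beta_2^t}}+\epsilon\right),\qquad x_{t+1}=\Pi_{\mathcal F,A_t}(x_t-A_t^{-1}m_t).$$

Set $A_0=0$. The sequence $A_t$ is nondecreasing, because both $s_t$ and $t/(1-\beta_2^t)$ are. Since $|m_{t,i}|\le b_t$ and $s_{t,i}\le4b_t^2$,

$$c\sqrt t\le A_{t,i}\le Ct^{1/2+\theta}.\tag{3}$$

With $\bar\beta=\beta_1/(1-\beta_1)$ we have $g_t=m_t+\bar\beta(m_t-m_{t-1})$. Summation by parts gives, in each coordinate,

$$\sum_{t=k}^{u-1}g_te_t=\sum_{t=k}^{u-1}m_te_t+\bar\beta\sum_{t=k}^{u-1}m_t(e_t-e_{t+1})+\bar\beta(m_{u-1}e_u-m_{k-1}e_k).\tag{4}$$

Clipping means that $e_{t+1}=e_t-\chi_tm_t/A_t$ with $\chi_t\in[0,1]$, where $\chi_t=1$ unless the coordinate ends on the boundary. Hence $0\le m_t(e_t-e_{t+1})\le m_t^2/A_t$. We write $\mathcal E(T)=\sum_{t\le T}\mathbb E\|e_t\|^2$.

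**Theorem 1:** Let $0\le\theta<1/2$. There are $c,C>0$ such that AdaBeliefBS with any $\theta$-sampler satisfies, for all $T$,

$$\mathbb ER(T)\ge c\,T^{1/2-\theta}-C.$$

*Proof.* We work in one coordinate and drop its index. Let $Q_t=A_{t-1}e_t^2$. Squaring the update and using $A_t\ge A_{t-1}$ gives

$$2\chi_tm_te_t\ge\chi_t^2m_t^2/A_t+Q_t-Q_{t+1}.$$

Both $|e_t|$ and $|m_t|/A_t$ are bounded. So (4) with $k=1$ yields

$$\sum_{t<u}\frac{m_t^2}{A_t}\le2\sum_{t<u}g_te_t+Q_u+C|m_{u-1}|+C\sum_{t<u}|m_t|\mathbf 1\{\chi_t<1\}.\tag{5}$$

Choose a deterministic $u\in(T/2,T]$ with $\mathbb Ee_u^2\le2\mathcal E(T)/T$. By (2) and (3), the first three terms on the right have total expectation at most $C\mathcal E(T)+C$.

For the last term, let $2r$ be the distance from $x^*$ to the boundary and put $\eta=1/4-\theta/2$. The step in round $t$ has length at most $Ct^{\theta-1/2}$. Thus, once $t$ exceeds a constant, $\chi_t<1$ forces $|e_k|\ge r$ for all $k\in[t-t^\eta,t]$. For such $t$,

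$$|m_t|\mathbf 1\{\chi_t<1\}\le r^{-2}\sum_{k\le t}\beta_1^{t-k}|g_k|e_k^2+Cb_t\beta_1^{t^\eta}.$$

Since $\mathbb E_{k-1}|g_k|\le G$, the last term of (5) also has expectation at most $C\mathcal E(T)+C$.

Finally, $g_t^2\le C(m_t^2+m_{t-1}^2)$ and $\mathbb Eg_t^2\ge\mu^2/(4K^2)$. By (3), the left side of (5) has expectation at least $c(u-1)T^{-1/2-\theta}$. The theorem follows. ■

The next sampler attains this bound. It occasionally makes one example as rare as the floor permits. When that example is drawn nonetheless, its large weight is stored in the running maximum and shrinks all later steps.

> **Algorithm 1: Starving sampler.** In round $t$:
> 1. With probability $1-t^{-\theta}$, take $p_t$ uniform.
> 2. Otherwise pick $J$ uniformly at random. Set $p_t^J=\pi_t$, and $p_t^j=(1-\pi_t)/(N-1)$ for $j\ne J$.

Each $p_t^j$ has mean $1/N$. By convexity of $p\mapsto1/p$, the variance of $g_t$, averaged over the sampler's choices, is at least that of uniform sampling.

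**Theorem 2:** Let $0\le\theta<1/2$. AdaBeliefBS with Algorithm 1 satisfies

$$\mathbb ER(T)\le C\,T^{1/2-\theta}.$$

*Proof.* In this proof we condition on the past before $p_t$ is chosen. Then $g_t$ is still unbiased, and each coordinate has conditional second moment at most

$$G^2+t^{-\theta}\frac{G^2}{N^2\pi_t}\le C.$$

It follows that $\mathbb E\|m_t\|^2\le C$. Let $n$ be a large power of two and put $\bar A=n^{1/2+\theta}$.

We first show that the event $\mathcal G=\{\min_iA_{n/2,i}\ge c\bar A\}$ fails with probability at most $d\exp(-cn^{1-2\theta})$. For $\theta=0$ this follows from (3). For $\theta>0$, fix $i$ and $t\in(n/4,n/2]$. There is a constant $c_1>0$ with the following two properties.

- With conditional probability at least $t^{-\theta}\pi_t/N$, an example with $|\partial_if^J(x_t)|\ge\mu$ is starved and drawn. Then $|g_{t,i}|\ge\mu/(KN\pi_t)-G\ge3c_1n^\theta$.
- With conditional probability at least $1/2$, the round is uniform. Then $|g_{t,i}|\le G\le c_1n^\theta$.

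Whatever the value of $m_{t-1,i}$, one of these two events implies $|g_{t,i}-m_{t-1,i}|\ge c_1n^\theta$. Since $g_t-m_t=\beta_1(g_t-m_{t-1})$, that event gives $s_{t,i}\ge cn^{2\theta}$. There are $n/4$ such trials and $s_t$ never decreases, which proves the claim.

Choose a deterministic $k\in(n/2,n]$ with $\mathbb E\|e_k\|^2\le2\mathcal E(n)/n$. Define

$$Q_t=\|e_t\|^2_{A_{t-1}},\qquad\omega_t=\sum_i\frac{A_{t,i}-A_{t-1,i}}{A_{t-1,i}},\qquad M^*=\max_{k\le u\le2n}\Big|\sum_{t=k}^u\langle g_t-\nabla f(x_t),e_t\rangle\Big|.$$

On $\mathcal G$ we have $c\bar A\le A_{t,i}\le C\bar A$ for $k-1\le t\le2n$. Hence $\sum_{t=k}^{2n}\omega_t\le C$, and Young's inequality gives $2\bar\beta|\langle m_{u-1},e_u\rangle|\le Q_u/2+C$ for $k\le u\le2n+1$. Nonexpansiveness of the projection gives

$$2\langle m_t,e_t\rangle\le\|m_t\|^2_{A_t^{-1}}+(1+\omega_t)Q_t-Q_{t+1}.$$

Inserting these bounds into (4), we obtain on $\mathcal G$, for $k\le u\le2n+1$,

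$$\frac{Q_u}2+2\lambda\sum_{t=k}^{u-1}\|e_t\|^2\le C\,\Xi+\sum_{t=k}^{u-1}\omega_tQ_t,\qquad \Xi=1+\bar A\|e_k\|^2+\frac1{\bar A}\sum_{t=k}^{2n}\|m_t\|^2+M^*.$$

The discrete Gronwall inequality now gives $\sum_{t=k}^{2n}\|e_t\|^2\le C\,\Xi$ on $\mathcal G$. Outside $\mathcal G$ this sum is at most $Cn$.

Let $y$ be the expectation of the sum. Doob's inequality gives $\mathbb EM^*\le C\sqrt y$, so

$$y\le C\big(n^{1/2-\theta}+n^{\theta-1/2}\mathcal E(n)+\sqrt y\big).$$

Therefore $\mathcal E(2n)\le(1+Cn^{\theta-1/2})\mathcal E(n)+Cn^{1/2-\theta}$. The factors $1+Cn^{\theta-1/2}$ have a finite product over the powers of two, so iterating proves the theorem. ■

## V. Optimal Sampling for SAdamBS

Here $\mathcal F$ is any compact convex set. We use the standard schedules $\beta_{1t}=\beta_1\nu^{t-1}$ and $\beta_{2t}=1-\gamma/t$ of [4], with $\beta_1,\nu\in[0,1)$ and $\gamma\in(0,1]$. With $m_0=v_0=0$ and $\delta>0$, Algorithm 3 of [2] reads

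$$m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\qquad v_t=\Big(1-\frac\gamma t\Big)v_{t-1}+\frac\gamma tg_t^2,$$

$$V_t=tv_t+\delta,\qquad x_{t+1}=\Pi_{\mathcal F,V_t}(x_t-\alpha V_t^{-1}m_t).$$

We will repeatedly use

$$V_t-V_{t-1}=(1-\gamma)v_{t-1}+\gamma g_t^2,\qquad |m_{t,i}-g_{t,i}|\le2\nu^{t-1}b_t.\tag{6}$$

Because the second bound decays exponentially, replacing $m_t$ by $g_t$ in the sums below costs only $O(1)$.

A one-dimensional heuristic suggests what to expect. SGD with step size $\eta$ and noise variance $v$ settles at an excess loss of about $\eta v/4$. SAdam has $\eta\approx\alpha/(tv)$, so the variance cancels and $\alpha/(4t)$ remains. The next theorem shows that no adaptive strategy avoids this cost when $\theta<1/2$.

**Theorem 3:** Let $\alpha>0$ and $K\ge1$ be arbitrary. For $\theta<1/2$, SAdamBS with any $\theta$-sampler satisfies

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{\alpha d}4\qquad\text{almost surely.}$$

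For $\theta=1/2$ the same holds with $\kappa\alpha d/4$ on the right, where $\kappa>0$ is deterministic and does not depend on the sampler.

The proof is in Appendix B. The following upper bound is proved in Appendix C.

**Theorem 4:** Suppose that a $0$-sampler satisfies $\mathbb E_{t-1}g_{t,i}^2\le\sigma^2<2\alpha\lambda$ for all $t$ and $i$. Then

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\frac{\alpha d}{4}\Big(1-\frac{\sigma^2}{2\alpha\lambda}\Big)^{-1}\qquad\text{almost surely.}$$

Uniform sampling satisfies the moment bound with $\sigma=\sigma_0$. Let $R_{\rm unif}$ denote its regret, which is the regret of the original SAdam.

**Corollary 1:** Let $\alpha\lambda\ge\sigma_0^2$ and $\theta<1/2$. For every $\theta$-sampler, almost surely,

$$\limsup_{T\to\infty}\frac{R_{\rm unif}(T)}{R(T)}\le\Big(1-\frac{\sigma_0^2}{2\alpha\lambda}\Big)^{-1}\le2.$$

Under this step size condition, the constant $2$ cannot be lowered.

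The inequality follows from Theorems 3 and 4, and sharpness is proved in Appendix C. The condition $\alpha\lambda\ge\sigma_0^2$ is implied by the condition $\alpha\lambda\ge(2-\gamma)G^2/(1-\beta_1)$ of [4, Corollary 2]. Within this range of floors, a larger asymptotic gain thus requires retuning $\alpha$, however unequal the examples are.

Smaller floors change the picture. The next sampler records in a vector $Y_t\in\mathbb R^N$ how much weight each example has received relative to the average. When an example falls too far behind, the sampler gives it nearly all of the probability.

> **Algorithm 2: Balancing sampler.** Fix $a\in(0,1/2)$ with $a>1-\theta$, and set $Y_0=0$. In round $t$, let $J$ minimize $Y_{t-1}^j$.
> 1. If $Y_{t-1}^J\ge-Nt^a$, take $p_t$ uniform. Let $w_t^j$ be the fraction of the $K$ draws equal to $j$.
> 2. Otherwise the round is *corrective*. Set $p_t^J=1-(N-1)\pi_t$, and $p_t^j=\pi_t$ for $j\ne J$. Whatever is drawn, let $w_t^J=1/(Np_t^J)$, and $w_t^j=0$ for $j\ne J$.
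> 3. Set $Y_t^j=Y_{t-1}^j+w_t^j-\frac1N\sum_kw_t^k$ for all $j$.

The vector $w_t$ is internal to the sampler. The optimizer always receives the unbiased estimate $g_t$ of Section III-B.

**Theorem 5:** Let $\theta>1/2$ and $\sigma_0^2<2\alpha\lambda$. Almost surely, SAdamBS with Algorithm 2 satisfies

$$\sup_TR(T)<\infty\qquad\text{and}\qquad f(x_t)-f(x^*)=O(t^{-1-q})$$

for every $q\in[0,1-2a)$ with $(1+q)\sigma_0^2<2\alpha\lambda$.

The proof is in Appendix D. When $\alpha\lambda\ge\sigma_0^2$, a suitable choice of $a$ therefore gives the last iterate any convergence exponent below $2\min\{\theta,1\}$.

## VI. Conclusion and Future Work

The probability floor controls how much sampling can accelerate the two algorithms. For $\theta<1/2$ it fixes the regret exponent of AdaBeliefBS. For SAdamBS it separates a regime with gain at most two from a regime with bounded regret. Neither of the samplers that improve the order of the regret reads a gradient or tries to reduce the variance.

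The results concern $T\to\infty$ on a fixed instance, so they do not exclude gains in early training such as those reported in [2]. Algorithms 1 and 2 are extremal constructions, and we have not tested them empirically. We leave open whether Theorem 5 has a counterpart in expectation, and what the optimal regret of AdaBeliefBS is for $\theta\ge1/2$.

## Appendix

### A. A Martingale Lemma

Because the conditional variances may be unbounded, we need deviations measured by the realized squares. The following variant of standard self-normalized bounds rests on the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$, which is used in [19].

**Lemma 1:** Let $X_t$ be adapted and integrable, with $|X_t|\le c_t$ for a finite predictable $c_t$. Define

$$M_{s,u}=\sum_{t=s}^u(X_t-\mathbb E_{t-1}X_t),\qquad Z_{s,u}=1+\sum_{t=s}^uX_t^2+\max_{s\le t\le u}c_t^2.$$

(a) If $\sum_tX_t^2\le h^2$ almost surely for a constant $h>0$, then $\mathbb P(\sup_u|M_{1,u}|\ge hz)\le3e^{-z/2}$.

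(b) Almost surely, $|M_{s,u}|=O\big(\sqrt{Z_{s,u}}\,\log(2sZ_{s,u})\big)$ uniformly in $s\le u$. In particular, $M_{1,u}=O(Z_{1,u}^{2/3})$.

*Proof.* (a) Let $y_t=\pm X_t/(2h)$. The stated inequality shows that $\exp\sum_{t\le u}(y_t-\mathbb E_{t-1}y_t-y_t^2)$ is a nonnegative supermartingale. Since $\sum_ty_t^2\le1/4$, the maximal inequality bounds the probability by $2e^{1/4-z/2}$.

(b) For integers $s,k\ge1$, multiply $X_t$ by the predictable indicator of the event

$$t\ge s\quad\text{and}\quad\sum_{r=s}^{t-1}X_r^2+\max_{s\le r\le t}c_r^2\le2^k.$$

The squares of the resulting sequence sum to at most $2^k$. Apply (a) with $z=4\log(s2^k)$. The failure probabilities $3(s2^k)^{-2}$ are summable over $(s,k)$, so almost surely only finitely many pairs fail. For those pairs the supremum is still finite. It remains to take $k$ with $2^{k-1}\le Z_{s,u}<2^k$. ■

### B. Proof of Theorem 3

Let $\theta\le1/2$, so that $b_t^2\le b_1^2t$ and $V_{t,i}\le Ct^2$.

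*Step 1: $V_t$ grows at least linearly.* Apply Lemma 1(b) to $|g_{t,i}|$ with $c_t=b_t$. If $\sum_{k\le t}g_{k,i}^2\le t$, then $Z_{1,t}\le Ct$, and (2) gives

$$\sum_{k\le t}|g_{k,i}|\ge\frac{\mu t}{2K}-O(t^{2/3}).$$

By the Cauchy–Schwarz inequality and (6), almost surely for all large $t$,

$$V_{t-1,i}\ge c_0t,\qquad c_0=\frac\gamma2\min\Big\{1,\frac{\mu^2}{9K^2}\Big\}.\tag{7}$$

Put $\kappa=1$ if $\theta<1/2$, and $\kappa=(1+b_1^2/c_0)^{-1}$ if $\theta=1/2$.

Fix a sample path on which (7) and the almost sure martingale bounds used below hold. It suffices to let $T\to\infty$ along values with $R(T)\le\alpha d\log T$. Write $\ell=\log T$ and $t_0=\lceil\ell^5\rceil$. Then

$$\sum_{t\le T}\|e_t\|^2=O(\ell).\tag{8}$$

*Step 2: the iterates stay near $x^*$.* By nonexpansiveness and (6),

$$\|x_{t+1}-x_t\|_{V_t}\le\alpha\|m_t\|_{V_t^{-1}}=O(1).$$

So $\|x_{t+1}-x_t\|=O(t^{-1/2})$ by (7). Let $t\in[t_0,T]$. By (8), one of the preceding $\lceil\ell^2\rceil$ iterates lies within $O(\ell^{-1/2})$ of $x^*$. Since then the iterate has moved by $O(\ell^2\ell^{-5/2})$. Thus $\|e_t\|=O(\ell^{-1/2})$ uniformly on $[t_0,T]$, and the projection is inactive for $t_0\le t<T$.

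*Step 3: an energy inequality.* Fix a coordinate $i$ and drop its index from $e_t,g_t,m_t,v_t,V_t$. Let $\xi_t=g_t-\partial_if(x_t)$ and $Q_t=V_{t-1}e_t^2$. For $t_0\le u\le T$, with all sums over $t_0\le t<u$, define

$$D_u=2\sum e_t\,\partial_if(x_t),\qquad M_u=2\sum e_t\xi_t,$$

$$\Gamma_u=\sum\frac{g_t^2}{V_t},\qquad S_u=Q_{t_0}+\sum(V_t-V_{t-1})e_t^2.$$

Square the update $e_{t+1}=e_t-\alpha m_t/V_t$, multiply by $V_t$ and sum. This gives

$$\alpha(D_u+M_u)=\alpha^2\Gamma_u+S_u-Q_u+O(1).\tag{9}$$

Here $|D_u|=O(\ell)$ by (8), and $\gamma\Gamma_u\le\log(V_T/\delta)=O(\ell)$ by (6).

Apply Lemma 1(b) with $X_t=e_tg_t$, $c_t=b_t|e_t|$ and $s=t_0$. By (6), $\sum X_t^2\le S_u/\gamma$. By (7) and the hypothesis $\theta\le1/2$, we have $c_t^2\le(b_1^2/c_0)Q_t$. With $Q_u^*=\max_{t_0\le t\le u}Q_t$, it follows that

$$\max_{t_0\le t\le u}|M_t|=O\big((1+S_u+Q_u^*)^{2/3}\log\ell\big).$$

Inserting this into (9) at the time where $Q_u^*$ is attained, and applying Young's inequality, gives $Q_u^*=O(S_u+\ell)$. A second application of Young's inequality then gives $\alpha|M_u|\le S_u+o(\ell)$. So (9) implies, uniformly in $u\in[t_0,T]$,

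$$D_u\ge\alpha\Gamma_u-Q_u/\alpha-o(\ell).\tag{10}$$

*Step 4: removing the terminal term.* The sum of $1/t$ over $[Te^{-\ell^{0.9}},T]$ is at least $\ell^{0.9}/2$. By (8), this interval contains an integer $n$, the same for all coordinates, with

$$n\|x_n-x^*\|^2=O(\ell^{0.1}),\qquad\log n=(1-o(1))\ell.\tag{11}$$

The term $Q_n$ can still be large if the sampler has inflated $V_n$. We therefore stop each coordinate at its own time. Let $B$ be the power of two in $[n\ell^{1/2},2n\ell^{1/2})$. Let $\tau$ be the smaller of $n$ and the first $t$ with $V_{t-1}\ge B$. Since $V_{t_0}=O(\ell^{10})$, we have $\tau>t_0$. The bound $V_t\le2V_{t-1}+b_t^2$ and (7) give

$$c_0n\le V_{\tau-1}\le CB.\tag{12}$$

We claim that $|e_t-e_n|=O(n^{-1/2})$ for $\tau\le t\le n$. For $\tau\le t<n$ we have $V_{t-1}\ge B$ and

$$\frac{e_t-e_{t+1}}\alpha=\frac{\partial_if(x_t)}{V_{t-1}}+\frac{\xi_t}{V_{t-1}}+g_t\Big(\frac1{V_t}-\frac1{V_{t-1}}\Big)+\frac{m_t-g_t}{V_t}.$$

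Sum this over any subinterval of $[\tau,n)$. The first term contributes $O(\sqrt{n\ell}/B)$ by (8). The third contributes at most $b_n/B$ in absolute value, and the fourth contributes $O(1/B)$. All three are $O(n^{-1/2})$.

For the second term, consider for each fixed $k$ the sequence

$$X_t=\frac{g_t}{V_{t-1}}\mathbf 1\{V_{t-1}\ge2^k,\ t\le2^k\}.$$

On the indicated event $V_t\le CV_{t-1}$, so $X_t^2\le C(1/V_{t-1}-1/V_t)$ there. Hence $\sum_tX_t^2\le C2^{-k}$. Lemma 1(a) with $z=4\log k$ and the Borel–Cantelli lemma show that all centered partial sums are $O(2^{-k/2}\log k)$. For $2^k=B$ this is $o(n^{-1/2})$, which proves the claim.

By the claim and (11), $e_t^2=O(\ell^{0.1}/n)$ on $[\tau,n]$. Together with (12), this gives $Q_\tau=O(\ell^{0.6})$. Together with (8) and the Cauchy–Schwarz inequality, it gives $|D_n-D_\tau|=O(\ell^{0.55})$. Applying (10) at $u=\tau$, we obtain

$$D_n\ge\alpha\Gamma_\tau-o(\ell).\tag{13}$$

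*Step 5: a lower bound on $\Gamma_\tau$.* Put $y_t=\gamma g_t^2/V_t$. The quantity $(1-y_t)V_t=(t-\gamma)v_{t-1}+\delta$ lies between $V_{t-1}$ and $\frac{t-\gamma}{t-1}V_{t-1}$. For $t\ge t_0$, these two bounds give

$$\frac1{1-y_t}\le1+\frac{b_t^2}{c_0t}=\frac1\kappa+o(1),\qquad\frac{y_t}{1-y_t}\ge-\log(1-y_t)\ge\log\frac{V_t}{V_{t-1}}-\frac{1-\gamma}{t-1}.$$

Sum over $t_0\le t<\tau$, and use (11), (12) and $\log V_{t_0-1}=O(\log\ell)$. This yields

$$\gamma\Gamma_\tau\ge(\kappa-o(1))\big(\log n-(1-\gamma)\log n-O(\log\ell)\big)=(\gamma\kappa-o(1))\ell.$$

By (13), $D_n\ge(\alpha\kappa-o(1))\ell$ in every coordinate. Adding the coordinates and using (1) with Step 2, we conclude that

$$(\kappa\alpha d-o(1))\ell\le2\sum_{t=t_0}^{n-1}\langle\nabla f(x_t),x_t-x^*\rangle\le(4+o(1))R(T).$$

This proves Theorem 3. ■

### C. Proofs of Theorem 4 and Corollary 1

The following lemma allows a sparse set of exceptional rounds, which Appendix D will need.

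**Lemma 2:** Consider a $\theta$-sampler, for any $\theta\ge0$. Let $\mathcal U$ be a predictable set of rounds in which $\min_jp_t^j\ge\rho$ and $\mathbb E_{t-1}g_{t,i}^2\le\sigma^2<2\alpha\lambda$ for all $i$. Assume that, almost surely, $\sup_t\|g_t\|<\infty$ and $\sum_{t\notin\mathcal U}1/t<\infty$. Put

$$P_T=\sum_{t\le T,\ t\in\mathcal U}\langle\nabla f(x_t),e_t\rangle,\qquad H_T=\#\{t\le T:t\notin\mathcal U\}.$$

Then, almost surely, $x_t\to x^*$ and $0<\liminf_t v_{t,i}\le\limsup_t v_{t,i}\le\sigma^2$. Moreover, for each $\eta>0$,

$$\|e_{T+1}\|_{V_T}^2+\Big(2\alpha-\frac{\sigma^2}\lambda-\eta\Big)P_T\le\alpha^2d\log T+O(1+H_T).\tag{14}$$

*Proof.* Kronecker's lemma gives $H_T=o(T)$. We first work in one coordinate. Lemma 1(b), applied to $|g_t|\mathbf 1\{t\in\mathcal U\}$, gives $\sum_{t\le T}|g_t|\ge(\mu/(2K)-o(1))T$. By the Cauchy–Schwarz inequality and (6), $\liminf v_t>0$.

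Let $\zeta_t=g_t^2-\mathbb E_{t-1}g_t^2$ on $\mathcal U$, and $\zeta_t=g_t^2$ elsewhere. The series $\sum_t\zeta_t/t$ converges almost surely, because its part on $\mathcal U$ is an $L^2$-bounded martingale and the rest converges absolutely. With $\Lambda_t=\prod_{k=2}^t(1-\gamma/k)^{-1}\uparrow\infty$, we have

$$\Lambda_t(v_t-\sigma^2)\le\Lambda_{t-1}(v_{t-1}-\sigma^2)+\gamma\Lambda_t\zeta_t/t.$$

Kronecker's lemma gives $\limsup v_t\le\sigma^2$.

Since $g_t$, $v_t$ and eventually $1/v_t$ are bounded,

$$\log\frac{v_t}{v_{t-1}}=\gamma\Big(\frac{g_t^2}{V_t}-\frac1t\Big)+O(t^{-2}).$$

Summing shows that $\sum_{t\le T}g_t^2/V_t=\log T+O(1)$.

We return to vectors and put $X_t=\|e_t\|^2_{V_t-V_{t-1}}-2\alpha\langle g_t,e_t\rangle$. Nonexpansiveness gives

$$\|e_{T+1}\|^2_{V_T}\le\sum_{t\le T}X_t+\alpha^2d\log T+O(1),\tag{15}$$

with equality if the projection is eventually inactive. Rounds outside $\mathcal U$ contribute $O(H_T)$ to the sum. On $\mathcal U$, (6) gives

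$$\mathbb E_{t-1}X_t\le-\Big(2\alpha-\frac{\sigma^2}\lambda-o(1)\Big)\langle\nabla f(x_t),e_t\rangle.$$

On $\mathcal U$ we also have the predictable bound $|X_t|\le C(1+\|v_{t-1}\|)\|e_t\|$. By Lemma 1(b), the centered sum over $\mathcal U$ is $O((1+P_T)^{2/3})$. This proves (14).

Finally, take $\eta$ small. The right side of (14) is $o(T)$, while $V_T$ grows linearly. Hence $e_T\to0$. ■

*Proof of Theorem 4.* Let $\mathcal U$ contain every round, so that $H_T=0$. Since $x_t\to x^*$, (1) gives $R(T)\le(1/2+\eta)P_T+O(1)$ for each $\eta>0$. Apply (14) and let $\eta\to0$. ■

*Sharpness in Corollary 1.* Let $d=K=1$, $N\ge4$ and $\mathcal F=[-r,r]$. Take

$$f^1(x)=\frac{x^2}2+\sqrt{\frac N2}\,x,\qquad f^2(x)=\frac{x^2}2-\sqrt{\frac N2}\,x,\qquad f^j(x)=\frac{x^2}2\quad(j\ge3).$$

Both assumptions hold, with $\lambda=1$ and $\sigma_0^2=1+r^2$. Set $\alpha=1+r^2$.

Under uniform sampling, Lemma 2 gives $x_t\to0$, so $\mathbb E_{t-1}g_t^2=1+x_t^2\to1$. The Kronecker argument above, applied in both directions, then gives $v_t\to1$. Hence $\mathbb E_{t-1}X_t=(1-2\alpha+o(1))x_t^2$. Since (15) is now an equality and $R_{\rm unif}(n)=O(\log n)$,

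$$V_{n-1}x_n^2+(4\alpha-2)R_{\rm unif}(n-1)=(\alpha^2+o(1))\log n.$$

Given $T$, choose $n$ as in (11). Then $V_{n-1}x_n^2=o(\log T)$, and therefore

$$\liminf_{T\to\infty}\frac{R_{\rm unif}(T)}{\log T}\ge\frac{\alpha^2}{4\alpha-2}\ge\frac12.$$

Now take the fixed distribution with $p^1=p^2=1/4$ and $p^j=1/(2N-4)$ for $j\ge3$. It satisfies

$$\mathbb E_{t-1}g_t^2=\frac{4N+(8+2(N-2)^2)x_t^2}{N^2}\le\frac4N+2r^2.$$

The bound of Theorem 4 for this sampler tends to $1/4$ as $r\to0$ and $N\to\infty$. So the ratio of the two regrets comes arbitrarily close to $2$. ■

### D. Proof of Theorem 5

*Step 1: corrective rounds are rare.* Let $\mathcal U$ be the set of non-corrective rounds, which is predictable. In every round, $w_t\ge0$, $\sum_jw_t^j\le1$ and $\sum_jY_t^j=0$. Hence

$$\|Y_t\|^2\le\|Y_{t-1}\|^2+2\langle Y_{t-1},w_t\rangle+1.\tag{16}$$

In a corrective round the inner product is at most $-t^a$, so $\|Y_t\|\le\|Y_{t-1}\|$. In a round of $\mathcal U$ the inner product has conditional mean zero, and $\|Y_{t-1}\|_1\le2N^2t^a$. Induction gives the first of the following bounds, and taking expectations in (16) gives the second:

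$$\|Y_t\|\le2N^2t^a+1,\qquad\sum_{t\le T}t^a\,\mathbb P(t\notin\mathcal U)\le\frac T2.\tag{17}$$

Summing over dyadic blocks, we find that $\sum_tt^{-s}\,\mathbb P(t\notin\mathcal U)<\infty$ whenever $s>1-a$. The case $s=1$ shows that $\sum_{t\notin\mathcal U}1/t<\infty$ almost surely.

A corrective round draws an index other than $J$ with conditional probability at most $KN\pi_t$. By the case $s=\theta$, this happens only finitely often. Thus, almost surely, for all large $t$,

$$g_t=\sum_jw_t^j\nabla f^j(x_t).\tag{18}$$

In particular, $\sup_t\|g_t\|<\infty$, and Lemma 2 applies with $\sigma=\sigma_0$. Consequently $V_{t,i}=\Theta(t)$, $V_t-V_{t-1}=O(1)$, and the projection is eventually inactive.

*Step 2: subtracting the noise.* Define

$$U_t=\sum_jY_t^j\nabla f^j(x^*),\qquad h_t=\sum_jw_t^j\big(\nabla f^j(x_t)-\nabla f^j(x^*)\big),\qquad z_t=e_t+\alpha V_{t-1}^{-1}U_{t-1}.$$

Since $\sum_j\nabla f^j(x^*)=0$, (18) reads $g_t=U_t-U_{t-1}+h_t$. We have $\|h_t\|\le L\|e_t\|$ in every round, and $\mathbb E_{t-1}h_t=\nabla f(x_t)$ on $\mathcal U$. For large $t$ the update becomes

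$$z_{t+1}=z_t-\alpha V_t^{-1}(h_t+r_t),\qquad r_t=m_t-g_t+(V_t-V_{t-1})V_{t-1}^{-1}U_{t-1}.$$

By (17), both $\|r_t\|$ and $\|z_t-e_t\|$ are $O(t^{a-1})$.

*Step 3: the rate.* Let $q$ be as in the theorem, and put $\Delta=2\alpha\lambda-(1+q)\sigma_0^2>0$. Suppose for now that $t^q\|e_t\|^2$ is almost surely bounded. For $t\ge2$ define

$$W_t=(t-1)^q\|z_t\|^2_{V_{t-1}},\qquad X_t=\|e_t\|^2_{V_t-V_{t-1}}-2\alpha\langle h_t,e_t\rangle,$$

and let $E_T=\sum_{t\le T}t^q\|e_t\|^2$. By Lemma 2,

$$(t^q-(t-1)^q)\,\|z_t\|_{V_{t-1}}^2\le t^q(q\sigma_0^2+o(1))\|z_t\|^2.$$

Expand $\|z_{t+1}\|_{V_t}^2$ and replace $z_t$ by $e_t$ in the increment $W_{t+1}-W_t$. After division by $t^q$, the remainder terms are $O(t^{a-1}\|e_t\|+t^{2a-2})+o(\|e_t\|^2)$. Young's inequality therefore gives, for large $t$,

$$W_{t+1}-W_t\le t^q\Big(X_t+\big(q\sigma_0^2+\tfrac\Delta4\big)\|e_t\|^2\Big)+O(t^{q+2a-2}).\tag{19}$$

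The last term is summable because $q<1-2a$.

On $\mathcal U$ we have

$$\mathbb E_{t-1}X_t\le(\sigma_0^2-2\alpha\lambda+o(1))\|e_t\|^2,\qquad|X_t|\le C(1+\|v_{t-1}\|)\|e_t\|^2.$$

By Lemma 1(b) and our supposition, the centered sum of $t^qX_t$ over the rounds of $\mathcal U$ up to $T$ is $O((1+E_T)^{2/3})$. Outside $\mathcal U$ we use $X_t=O(\|e_t\|^2)$ and $t^q\|e_t\|^2=O(W_t/t+t^{q+2a-2})$. Summing (19) yields

$$W_{T+1}+\frac\Delta2E_T=O\Big(1+\sum_{2\le t\le T,\ t\notin\mathcal U}\frac{W_t}t\Big).$$

Since $\sum_{t\notin\mathcal U}1/t<\infty$, Gronwall's inequality shows that $W_T$ and $E_T$ are bounded. Therefore

$$\|e_t\|^2=O(t^{-1-q}+t^{2a-2})=O(t^{-1-q}).$$

For $q=0$ the supposition holds because $\mathcal F$ is compact. This case gives $\sup_TR(T)<\infty$ and $\|e_t\|^2=O(1/t)$. The latter bound verifies the supposition for every other admissible $q$, since $q<1$. This proves Theorem 5. ■
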